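# Speedup of Modules of Learning Automata That Share a Sample Pattern

Claude

*Autonomous unpublished manuscript*

***Abstract*— A module of $n$ linear reward–inaction automata can learn about $n$ times faster than one automaton, at equal accuracy, when its members receive independent responses. In pattern classification, however, all members are tested on the same sample pattern. The speedup is determined here for that case, for a single module with finitely many actions and patterns, positive expected payoffs and a unique optimal action. At error probability $\delta\le1/2$, the speedup in median convergence time has order $\min\{S,\ln(1/\delta)\}$, where $S$ is $n$, $\sqrt n$ or $\ln(1+n)$ according to how the actions compare on individual patterns. Learning a classifier from a class containing the target has the second order without noise and the third with label noise. For right-or-wrong payoffs with an optimal action that is sometimes beaten, the error probability at each fixed learning parameter is found up to constant factors. It is a negative power of $n$, of order $1/\ln n$, or bounded away from zero, as the parameter is below, at or above an explicit critical value. One-sided bounds are obtained for teams with small learning parameters, under an accessibility condition.**

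## I. Introduction

A learning automaton (LA) keeps a probability distribution over a finite set of actions and revises it using random payoffs [1]. The linear reward–inaction algorithm $L_{R-I}$ may lock onto a wrong action. A small learning parameter makes this unlikely, but it also makes learning slow.

Thathachar and Arvind [2] relieved this conflict by letting a module of $n$ automata share one distribution and average their updates. With learning parameter $\lambda$, their bound on the error probability has the form $e^{-cn/\lambda}$. Hence $\lambda$, and with it the speed, can grow in proportion to $n$ until $\lambda$ reaches 1.

That bound is proved for independent responses. In the application that motivates [2], in its general procedure and in its classification experiment, all members face one situation at each instant, such as one sample pattern with one possibly wrong label. The mean update is then unchanged, and so is the associated ordinary differential equation (ODE). But averaging over the members no longer removes the randomness of the pattern. This paper asks how much speedup survives. One might expect it either to stay linear or to saturate at a constant. For a single module in a typical classification problem it does neither.

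The closest earlier results concern populations in random environments. Grey and Lu [3] showed, under regularity conditions, that a supercritical branching process in a random environment with $n$ ancestors dies out with a probability that is exponential in $n$, exponential in $\sqrt n$, or a power of $n$. The case depends on whether the worst environment is supercritical, critical or subcritical. Lu and Jagers [4] gave power bounds for population-size-dependent processes. Danino and Shnerb [5] found power laws for two competing types by a diffusion approximation. A rare action resembles such a population, and the three orders below are the counterparts of those in [3].

These works do not decide the speedup. That requires bounds for any number of competing actions which hold uniformly in both the module size and the learning parameter. Such bounds are proved here directly. The tools are the subregular functions of Norman [6], also used in [1], [2], and the exponential change of measure of ruin theory [7].

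Section II determines the accuracy and the speedup, allowing any number of patterns per instant. Section III gives lower bounds on the error for common payoff games. Section IV treats classification at a fixed learning parameter.

## II. Module of LA with Shared Situations

The module has $r\ge2$ actions and $n=mg$ members, divided into $m$ groups of size $g$. It operates as follows.

- At each instant every group receives a situation $x$ from a finite set, with probability $\pi(x)>0$. These draws are independent across groups and instants.
- Member $s$ draws its action $\alpha^s(k)$ from the common distribution $p(k)$, independently of the other draws.
- Given the situations and actions, the payoffs $\beta^s(k)\in[0,1]$ are independent. The law of a payoff depends only on the member's situation $x$ and action $i$, and has mean $d_i(x)$.

With $e_i$ denoting the $i$th unit vector, the algorithm of [2] is

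$$p(k+1)=p(k)+\frac{\lambda}{n}\sum_{s=1}^n\beta^s(k)\,\big(e_{\alpha^s(k)}-p(k)\big),\qquad 0<\lambda<1. \tag{1}$$

The case $g=1$ is the one analyzed in [2, Sec. II]. The case $m=1$ is that of one shared pattern.

Let $d_i\triangleq\sum_x\pi(x)d_i(x)$. Throughout this section and Section IV it is assumed that $d_1>d_j>0$ for all $j\ne1$, and that $p(0)$ has positive entries. Define

$$u\triangleq p_1,\qquad D_j(x)\triangleq d_1(x)-d_j(x),\qquad \theta\triangleq\min_{j\neq1}(d_1-d_j),$$

$$V(x,p)\triangleq\sum_ip_id_i(x),\qquad D(x,p)\triangleq d_1(x)-V(x,p)=\sum_{j\ne1}p_jD_j(x).$$

Every environment has exactly one of the types in Table I. The last column defines a quantity $S=S(m,g)$.

**TABLE I. Types of Environment**

| Type | Condition | $S$ |
|---|---|---|
| I | In each situation, either all $d_i(x)=0$, or $D_j(x)>0$ for all $j\ne1$ | $mg$ |
| II | All $D_j(x)\ge0$, and $d_j(x)=d_1(x)>0$ for some $x$ and $j\ne1$ | $m\sqrt g$ |
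| III | $D_j(x)<0$ for some $x$ and $j$ | $m\ln(1+g)$ |

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the environment and $p(0)$, and may change from line to line. The symbol $\asymp$ means that the ratio lies between two such constants. The prefix $\Delta$ denotes a one-step increment. One-step expectations are conditional on the current state.

### A. Analysis

For one group, let $Z$ be the average of $\beta^s(I\{\alpha^s=1\}-u)$ over its members. Then $\Delta u=\lambda(Z_1+\dots+Z_m)/m$, where the $Z_h$ are independent copies of $Z$.

Given the situation $x$, the variable $Z$ is an average of $g$ i.i.d. terms in $[-u,1-u]$. Each has mean $uD(x,p)$ and second moment at most $u(1-u)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\operatorname{Var}(Z\mid x)\le\frac{u(1-u)}g,\qquad E\big[e^{t(Z-uD)}\mid x\big]\le e^{t^2u(1-u)/g}\quad(|t|\le g). \tag{2}$$

Also,

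$$E\,\Delta u\ge\lambda\theta u(1-u),\qquad E(\Delta u)^2\le\lambda^2u(1-u). \tag{3}$$

Thus $u(k)$ is a bounded submartingale and $\sum_kE[u(k)(1-u(k))]<\infty$. It therefore converges to 0 or 1 w.p. 1. The *error probability* is

$$P_e\triangleq\Pr\{u(k)\to0\}.$$

*1) Upper Bounds on the Error Probability:* The first result reduces the problem to one group and one step size.

*Proposition 1:* Let $\Phi$ be continuous and concave on $[0,1]$, with $\Phi(0)=0$. Let $\lambda\le\mu\le1$, and suppose that $Ee^{-\Phi(u+\mu Z)}\le e^{-\Phi(u)}$ in every state. Then

$$P_e\le\exp\{-m\mu\,\Phi(u(0))/\lambda\}.$$

*Proof:* The next value of $u$ is a convex combination of $u$ and the points $u+\mu Z_h$, each of the latter having weight $\lambda/(m\mu)$. By concavity,

$$\frac{m\mu}{\lambda}\,\Delta\Phi(u)\ge\sum_{h=1}^m\big[\Phi(u+\mu Z_h)-\Phi(u)\big].$$

By independence, $\exp\{-m\mu\Phi(u(k))/\lambda\}$ is a bounded supermartingale. Its limit is 1 when $u(k)\to0$. □

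*Lemma 1:* Let $0<\lambda<1$. In type I, $P_e\le e^{-cmg/\lambda}$. In type II,

$$P_e\le\exp\Big\{-\frac m\lambda\Big(\sqrt{1+\theta g\,u(0)/72}-1\Big)\Big\}. \tag{4}$$

*Proof:* Proposition 1 is applied with $\mu=1$.

In type I the argument is essentially that of [2]. Let $\theta_0>0$ be the least $D_j(x)$ over $j\ne1$ and $x$ with $d_1(x)>0$. Take $\Phi(u)=g\theta_0u$. If $d_1(x)=0$, then $Z=0$. Otherwise $D\ge\theta_0(1-u)$, and (2) gives $E[e^{-g\theta_0Z}\mid x]\le1$.

In type II put

$$L=\theta g/72,\qquad R(t)=\sqrt{1+Lt},\qquad \Phi=R-1,\qquad F=e^{-\Phi}.$$

Fix the state, and let $y=L/R(u)$ and $v=Lu/R(u)^2\in[0,1)$. Differentiation gives

$$F'(u)=-\frac y2F(u),\qquad F''(t)\le\frac{L^2}{2R(t)^2}F(t).$$

For $t\ge u$, this implies $F''(t)\le y^2F(u)/2$. For $0\le t<u$, let $\xi=R(u)-R(t)$. Then $\xi\le y(u-t)$, $R(u)/R(t)\le e^\xi$ and $F(t)=e^\xi F(u)$. In both cases,

$$F''(t)\le y^2\cosh(3y(t-u))\,F(u).$$

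Integrating twice, for $z\ge-u$,

$$F(u+z)\le F(u)G(z),\qquad G(z)\triangleq1-\frac{yz}2+\frac{\cosh(3yz)-1}9.$$

Now fix $x$, so that $D=D(x,p)\in[0,1]$, and set

$$\tilde Z=Z-uD+\frac{Dv}{3y}.$$

Since $v/y\le u$, it follows that $\tilde Z\le Z$. The function $F$ is decreasing, and $G$ is decreasing on $(-\infty,0]$. Hence $F(u+Z)\le F(u)G(\tilde Z)$. When $\tilde Z<-u$, this follows from $F(0)\le F(u)G(-u)$.

Apply (2) with $t=\pm3y$, noting that $3y\le g$ and $9y^2u/g=\theta v/8$. This gives

$$E[\cosh(3y\tilde Z)\mid x]\le\cosh(Dv)\,e^{\theta v(1-u)/8}\le1+Dv+\tfrac12\theta v(1-u).$$

Consequently,

$$E[G(\tilde Z)\mid x]\le1-\frac v{18}\big(D-\theta(1-u)\big).$$

The average of $D$ over $x$ is at least $\theta(1-u)$. Therefore $EF(u+Z)\le F(u)$, as required. □

*Lemma 2:* Let $\sigma^2=\min_{j\ne1}ED_j^2$ and $b_\kappa=\sigma^{-2}\big(\frac{1+\lambda}{1-\lambda}\big)^{\kappa+2}$.

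i) If $\kappa>0$ and $E(1+\lambda D_j)^{-\kappa}\le1$ for all $j\neq1$, then $P_e\le(1+gu(0)/b_\kappa)^{-m\kappa}$.

ii) If $E\ln(1+\lambda D_j)\ge0$ for all $j\ne1$, then $P_e\le\ln(1/u(0))/\ln(1+g/b_0)$.

*Proof:* For i), write $b=b_\kappa$ and put

$$\varepsilon=\frac bg,\qquad w=\frac u{u+\varepsilon},\qquad Y=\frac Z{u+\varepsilon},\qquad G(z)=(1+\lambda z)^{-\kappa}.$$

By Proposition 1, with $\mu=\lambda$ and $\Phi(u)=\kappa\ln(1+u/\varepsilon)$, it suffices to show that $EG(Y)\le G(0)$.

Let $K_+=G''(-1)$ and $K_-=G''(1)$. Then $G''\le K_+$ on $[-1,\infty)$, $G''\ge K_-$ on $[-1,1]$, and $b=K_+/(K_-\sigma^2)$.

Given $x$, the variable $Y\ge-1$ has mean $wD$. By (2), its variance is at most $w(1-w)(1-u)/b$. Taylor's formula and convexity give

$$E[G(Y)\mid x]\le uG(0)+\sum_{j\ne1}p_jG(wD_j(x))+\frac{K_+}{2b}w(1-w)(1-u).$$

For $|z|\le1$, the lower bound on $G''$ gives

$$G(wz)\le(1-w)G(0)+wG(z)-\tfrac12K_-w(1-w)z^2.$$

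Average over $x$ and use the hypothesis $EG(D_j)\le G(0)$. The result is

$$EG(Y)\le G(0)-\tfrac12w(1-w)(1-u)\big(K_-\sigma^2-K_+/b\big)=G(0).$$

For ii), repeat the calculation with $G(z)=-\ln(1+\lambda z)$ and $b=b_0$. Together with concavity of the logarithm, it shows that $\ln(u(k)+\varepsilon)$ is a bounded submartingale. Hence

$$\ln(u(0)+\varepsilon)\le P_e\ln\varepsilon+(1-P_e)\ln(1+\varepsilon),$$

which implies the bound. □

*2) Lower Bounds on the Error Probability:* An error is produced in two stages. First $u$ is driven below $1/g$. Then action 1 is never chosen again. The following result handles the second stage.

*Proposition 2:* Let $d_*=\min_jd_j$. From any state with $u<1$, the error probability is at least

$$\exp\Big\{-\frac{nu}{(1-u)\lambda d_*}\Big\}.$$

*Proof:* Let $Q$ be the law under which every member draws from $p(k)$ conditioned on avoiding action 1. Under $Q$, the sequence $u(k)$ is nonincreasing and $E_Qu(k)\le(1-\lambda d_*)^ku$.

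The true probability that action 1 is never chosen is $E_Q\prod_k(1-u(k))^n$. Apply Jensen's inequality, using $-\ln(1-u(k))\le u(k)/(1-u)$, to obtain the stated bound. If action 1 is never chosen, $u(k)$ cannot tend to 1. □

The first stage uses a standard inequality. Let $Q$ be obtained by altering the laws of situations and actions before a stopping time $\tau$, where $E_Q\tau<\infty$. Suppose the conditional relative entropy of the alteration is at most $\mathcal I$ per instant. Then every event $H$ determined at time $\tau$, with $Q(H)>0$, satisfies

$$\ln\frac1{\Pr(H)}\le\frac{\mathcal I\,E_Q\tau+\ln2}{Q(H)}. \tag{5}$$

This is the chain rule for relative entropy followed by the data processing inequality [8]. Below, sums up to $\tau$ are justified by first stopping at $\min(\tau,k)$ and then letting $k\to\infty$.

*Lemma 3:* In type II, $\ln(1/P_e)\le Cm\sqrt g/\lambda$ for all $0<\lambda<1$.

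*Proof:* Choose $x_0$ and $j\ne1$ with $d_j(x_0)=d_1(x_0)=d>0$. Let $\rho=p_j(0)$. Let $\tau$ be the first instant at which $u<1/g$ or $p_j<\rho/2$.

Before $\tau$, let $Q$ give situation $x_0$ to every group. Let the members draw from $p+h(e_j-e_1)$, where $h=\sqrt{u/g}\le u$. Bounding relative entropy by the chi-square divergence, the entropy per instant is at most

$$m\ln\frac1{\pi(x_0)}+n\Big(\frac{h^2}u+\frac{h^2}{p_j}\Big)\le Cm.$$

Put $W=d-V(x_0,p)\ge0$. Then

$$E_Q\Delta p_j=\lambda(p_jW+hd),\qquad E_Q\Delta u=\lambda(uW-hd).$$

Since $p_j\le1$, the first equation gives $\lambda E_Q\sum_{k<\tau}W\le2/\rho$. The second, with concavity of the square root, gives

$$E_Q\Delta\sqrt u\le\frac\lambda2\Big(W-\frac d{\sqrt g}\Big).$$

Summing yields $E_Q\tau\le2\sqrt g\,(1+1/\rho)/(\lambda d)$.

Let $H=\{\tau<\infty,\ p_j(\tau)\ge\rho/2\}$. As $p_j$ is a submartingale, $\rho\le Q(H)+\rho/2$. Hence (5) gives $\ln(1/\Pr(H))\le Cm\sqrt g/\lambda$.

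On $H$, one has $u(\tau)<1/g$ and $1-u(\tau)\ge\rho/2$. By Proposition 2, an error then follows with probability at least $e^{-Cm/\lambda}$. □

Now consider type III. If $D_j$ takes a negative value, the convex function $M_j(t)\triangleq Ee^{-tD_j}$ equals 1 at exactly one positive point. Let $\gamma$ be the least of these points over such $j$.

*Lemma 4:* In type III, for all $0<\lambda<1$,

$$\frac\lambda m\ln\frac1{P_e}\le\gamma\ln g+C(1+\lambda\ln g).$$

*Proof:* Choose $j\neq1$ with $M_j(\gamma)=1$. Let $Q$ draw situations from $\tilde\pi=\pi e^{-\gamma D_j}$, and write $\tilde d_i$ for the mean payoffs under $\tilde\pi$. Then

$$\omega\triangleq\tilde d_j-\tilde d_1=M_j'(\gamma)>0,$$

and the entropy per instant is $m\gamma\omega$.

Let $J$ be the set of actions maximizing $\tilde d_i$, so that $1\notin J$. Put

$$s=\sum_{i\in J}p_i,\qquad \rho=s(0),\qquad W=\max_i\tilde d_i-\sum_ip_i\tilde d_i.$$

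There is a constant $\nu>0$ with $W\ge\nu(1-s)$. Moreover,

$$E_Q\Delta s=\lambda sW,\qquad E_Q\Delta u\le\lambda u(W-\omega).$$

Let $\tau$ be the first instant at which $u<1/g$ or $s<\rho/2$. As before, $\lambda E_Q\sum_{k<\tau}W\le2/\rho$.

Let $\ell(u)=\ln u$ for $u\ge1/g$, continued to the left by its tangent line. This function is concave, and $-1-\ln g\le\ell\le0$ on $[0,1]$. Before $\tau$, it satisfies $E_Q\Delta\ell(u)\le\lambda(W-\omega)$. Hence

$$\lambda\omega E_Q\tau\le\ln g+1+2/\rho.$$

Let $H=\{\tau<\infty,\ s(\tau)\ge\rho/2\}$. Again $Q(H)\ge\rho/2$. The martingale part of $s$ up to $\tau$ has variance at most

$$\lambda^2E_Q\sum_{k<\tau}s(1-s)\le\frac{\lambda^2}\nu E_Q\sum_{k<\tau}sW\le\frac\lambda\nu.$$

Chebyshev's inequality gives $1-Q(H)\le4\lambda/(\nu\rho^2)$. The two bounds on $Q(H)$ together imply $1/Q(H)\le1+C\lambda$. By (5),

$$\ln\frac1{\Pr(H)}\le(1+C\lambda)\Big(\frac{m\gamma(\ln g+C)}\lambda+\ln2\Big).$$

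On $H$, Proposition 2 again gives an error with probability at least $e^{-Cm/\lambda}$. □

*3) Accuracy and Module Size:* The two sets of bounds are now combined.

*Theorem 1:* There is $\lambda_0>0$, depending only on the environment, such that for all $m,g\ge1$ and $\lambda\le\lambda_0$,

$$\frac{c\,S(m,g)}\lambda\le\ln\frac1{P_e}\le\frac{C\,S(m,g)}\lambda. \tag{6}$$

The right inequality holds for all $\lambda<1$, and so does the left one in types I and II. In type III, for $\lambda\le\lambda_0$,

$$\Big|\frac\lambda m\ln\frac1{P_e}-\gamma\ln g\Big|\le C(1+\lambda\ln g). \tag{7}$$

*Proof:* The right inequality of (6) follows from Proposition 2 in type I, and from Lemmas 3 and 4 in the other types. In types I and II, the left inequality follows from Lemma 1.

Consider type III. For all $j\ne1$, $M_j(0)=1$ and $M_j(\gamma)\le1$. By strict convexity, there is $c_0\in(0,1)$ with $M_j(\gamma/2)\le1-c_0$ for all $j\ne1$. Convexity then gives

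$$M_j((1-t)\gamma)\le1-2c_0t\qquad(0\le t\le1/2).$$

Set

$$A=\frac\gamma{2c_0},\qquad \lambda_0=\min\Big\{\frac12,\frac1{2A}\Big\},\qquad \kappa=\frac{\gamma(1-A\lambda)}\lambda.$$

Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, every $\lambda\le\lambda_0$ satisfies

$$E(1+\lambda D_j)^{-\kappa}\le e^{\kappa\lambda^2}M_j(\kappa\lambda)\le e^{\gamma\lambda}(1-\gamma\lambda)\le1.$$

Also $b_\kappa\le\sigma^{-2}e^{3\gamma+3}$. Lemma 2 i) therefore yields

$$\frac\lambda m\ln\frac1{P_e}\ge\gamma(1-A\lambda)\ln(1+cg).$$

This proves the left inequality of (6). With Lemma 4, it also proves (7). □

*Remark 1:* For $g=1$, all three types give $\ln(1/P_e)\asymp n/\lambda$ at small $\lambda$, in agreement with [2]. In type III, (7) shows that $\ln(1/P_e)$ is asymptotic to $\gamma m(\ln g)/\lambda$ as $\lambda\to0$ and $g\to\infty$, at any relative rate.

### B. Speed of Convergence and Module Size

Fix a level $a\in(u(0),1)$. Constants in this subsection may also depend on $a$. Let $K$ be the least $k$ such that $u(t)\ge a$ for all $t\ge k$, with $K=\infty$ if there is none. The simulations of [2] report averages of this time. Its median is used here, since $K=\infty$ on erroneous runs.

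*Lemma 5:* Always $K\ge c/\lambda$. There is $\lambda_1>0$ such that the median of $K$ is at most $C/\lambda$ for all $m$, $g$ and $\lambda\le\lambda_1$.

*Proof:* The first claim holds because $\Delta u\le\lambda$.

For the second, write $u(k)=u(0)+U(k)+M(k)$, where $U$ is the predictable increasing part and $M$ is a martingale. By (3),

$$\sup_kEM(k)^2\le\frac\lambda\theta EU(\infty)\le\frac\lambda\theta.$$

Let $\varepsilon=\min\{u(0),1-a\}/4$ and $\lambda_1=\theta\varepsilon^2/4$. By the maximal inequality, $\sup_k|M(k)|\le\varepsilon$ with probability at least $3/4$.

On this event, $u(k)\in[\varepsilon,1-\varepsilon]$ as long as $u(0)+U(k)<a+\varepsilon$. During that period $U$ gains at least $\lambda\theta\varepsilon^2$ per instant. The period thus ends within $\lceil1/(\lambda\theta\varepsilon^2)\rceil$ instants, and $u(k)\ge a$ ever after. □

Let $T(m,g,\delta)$ be the least median of $K$ over all $\lambda\in(0,1)$ for which $P_e\le\delta$.

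*Corollary 1:* Uniformly in $m,g\ge1$ and $0<\delta\le1/2$,

$$T(m,g,\delta)\asymp1+\frac{\ln(1/\delta)}{S(m,g)},\qquad \frac{T(1,1,\delta)}{T(m,g,\delta)}\asymp\min\{S(m,g),\ \ln(1/\delta)\}.$$

*Proof:* By Theorem 1, every admissible $\lambda$ satisfies $1/\lambda\ge\max\{1,\ln(1/\delta)/(CS)\}$. Conversely, $\lambda=\min\{\lambda_0,\lambda_1,cS/\ln(1/\delta)\}$ is admissible. Lemma 5 gives the first relation, and the second follows from it. □

*Remark 2:* Below the ceiling $\ln(1/\delta)$, the speedup of $n$ members using $m$ situations per instant has order $n$, $\sqrt{mn}$ or $m\ln(1+n/m)$. In types II and III, linear speedup therefore requires groups of bounded size. With one shared situation in type III, reaching the ceiling takes a number of members that is a positive power of $1/\delta$. With separate situations, order $\ln(1/\delta)$ members suffice.

## III. Common Payoff Games

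In a game the loss can be greater, because a run of unfavorable situations may carry the players to a different mode.

Consider $N$ players with finite action sets, each player being a module of size $n=mg$ with positive initial probabilities. As in [2], the $s$th members of the modules form a team and receive a common payoff in $[0,1]$. Each player uses (1). The teams are divided into $m$ groups, and each group shares a situation. Payoffs of different teams are conditionally independent, with mean $d(x,y)$ for situation $x$ and action profile $y$.

Any distribution $\tilde\pi$ on situations defines an averaged game with payoffs $\sum_x\tilde\pi(x)d(x,y)$. Its ODE is

$$\frac{df_{ia}}{dt}=f_{ia}\big(\tilde V_{ia}(f)-\tilde V(f)\big),\qquad f(0)=p(0). \tag{8}$$

Here $\tilde V$ is the expected payoff, and $\tilde V_{ia}$ is the expected payoff when player $i$ uses action $a$.

A profile is a *strict mode* if every unilateral change lowers the payoff. Call $y$ *accessible* if, for some $\tilde\pi$, it is a strict mode of the averaged game and the solution of (8) converges to it.

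*Theorem 2:* Let $y$ be accessible, with $d(y)\triangleq\sum_x\pi(x)d(x,y)>0$. There are $C,\lambda_0>0$ such that for all $m,g\ge1$ and $\lambda\le\lambda_0$,

$$\Pr\{p(k)\to y\}\ge\exp\{-Cm\ln(1+g)/\lambda\}.$$

If $y$ is also a strict mode of the true game, averaged by $\pi$, then $\Pr\{p(k)\to y\}\ge e^{-Cm/\lambda}$.

*Proof:* Let $z=\sum_i(1-p_{iy_i})$, and let $Q$ draw situations from $\tilde\pi$. The entropy per instant is at most $Cm$. Since $y$ is a strict mode, there are $z_0\in(0,1/2]$ and $\nu\in(0,1)$ such that

$$E_Q\Delta z\le-\lambda\nu z\qquad\text{whenever }z\le z_0. \tag{9}$$

Choose $t_0$ so that $z<z_0/8$ at $f(t_0)$, and let $k_0=\lceil t_0/\lambda\rceil$. Under $Q$, the algorithm is the Euler scheme for (8) with added martingale differences bounded by $C\lambda$. Doob's and Gronwall's inequalities give

$$E_Q\|p(k_0)-f(t_0)\|^2\le C\lambda,$$

uniformly in $m$ and $g$. Thus, for small $\lambda$, $Q\{z(k_0)\le z_0/4\}\ge1/2$.

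From such a state, (9) shows that $z$ ever exceeds $z_0$ with probability at most $1/4$. Let $k_1=\lceil(\ln g)/(\lambda\nu)\rceil$. By (9) and Markov's inequality, the probability that $z$ stays at most $z_0$ and $z(k_0+k_1)>z_0/g$ is also at most $1/4$. Therefore

$$Q\{z(k_0+k_1)\le1/(2g)\}\ge1/4.$$

By (5), the true probability of this event is at least $\exp\{-Cm\ln(1+g)/\lambda\}$.

A team plays $y$ with probability at least $1-z$. If all teams are made to play $y$, then $z$ is nonincreasing and its mean contracts by the factor $1-\lambda d(y)$ at each instant. The proof of Proposition 2 now shows that, from $z\le1/(2g)$, all teams play $y$ forever and $z\to0$ with probability at least $e^{-m/(\lambda d(y))}$. This proves the first bound.

For the second bound, choose $z_0$ and $\nu$ so that (9) holds under the true law as well. Applying (5) at time $k_0$ gives $\Pr\{z(k_0)\le z_0/4\}\ge e^{-Cm/\lambda}$. From there, with true probability at least $3/4$, $z$ stays at most $z_0$ and tends to 0. □

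*Remark 3:* Suppose that $y$ is not optimal and $\lambda\le\lambda_0$. Error probability $\delta$ then forces $1/\lambda\ge\ln(1/\delta)/(Cm\ln(1+g))$. In the second case it forces $1/\lambda\ge\ln(1/\delta)/(Cm)$, whatever the group size. Since probabilities move by at most $\lambda$ per instant, these are also lower bounds on the order of the convergence time.

*Example:* Take two players with two actions each and uniform initial probabilities. In situation $x\in\{1,2\}$, the profile $(x,x)$ receives payoff 1 and all other profiles receive 0. Let $\pi(1)=0.9$. The true ODE converges to the optimum $(1,1)$. However, $(2,2)$ is a strict mode of the true game, and it is accessible by taking $\tilde\pi(2)=1$. With one shared situation and $\lambda\le\lambda_0$, the error probability is at least $e^{-C/\lambda}$ for every module size.

## IV. Pattern Classification

This section returns to a single module and takes $m=1$, so that $g=n$. The actions are classifiers and a situation is a labeled pattern. The payoff $d_i(x)\in\{0,1\}$ indicates whether classifier $i$ reproduces the label. The functions $d_i(\cdot)$ are assumed distinct. This loses nothing, since merging identical actions does not change the law of $u(k)$.

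Define

$$\eta_j\triangleq\Pr\{d_j(x)=1\mid d_j(x)\ne d_1(x)\},\qquad \eta\triangleq\max_{j\ne1}\eta_j<\tfrac12.$$

If the labels are produced by classifier 1, the environment has type II and Corollary 1 gives $S=\sqrt n$. If two-class labels produced by classifier 1 are flipped independently with a fixed probability in $(0,1/2)$, every $\eta_j$ equals that probability. Whenever $\eta>0$, the environment has type III and $\gamma=\ln((1-\eta)/\eta)$.

Assume from now on that $\eta>0$. Let $\lambda_c$ be the unique root in $(0,1)$ of

$$(1-\eta)\ln(1+\lambda)+\eta\ln(1-\lambda)=0. \tag{10}$$

For $\lambda<\lambda_c$, let $\kappa$ be the unique positive root of

$$(1-\eta)(1+\lambda)^{-\kappa}+\eta(1-\lambda)^{-\kappa}=1. \tag{11}$$

In this section $\lambda$ is fixed, and constants may depend on it.

The lower bounds follow one rival $j\ne1$ that takes over the module. For $i\ne j$, and the sequence of situations $x_0,x_1,\dots$, put

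$$R_i(x)=1+\lambda\big(d_i(x)-d_j(x)\big),\qquad B_i(k)=\prod_{t<k}R_i(x_t).$$

Let $\tau$ be the first $k$ with $B_1(k)\le1/n$. Define the event

$$G_M\triangleq\Big\{\tau<\infty,\ \ \sum_{k\le\tau}\sum_{i\ne j}B_i(k)\le M\Big\},$$

which depends only on the situations.

*Lemma 6:* Suppose that for each $i\ne j$ there is a situation with $R_i(x)<1$. Then, for each $M>0$, there is $c>0$ such that $P_e\ge c\Pr(G_M)$ for all $n$.

*Proof:* Put

$$z=1-p_j,\qquad \Lambda=\frac\lambda{1-\lambda},\qquad \varepsilon=\min\Big\{\frac18,\frac{\ln2}{4\Lambda M}\Big\}.$$

By Proposition 2, it suffices to consider large $n$.

First, $z$ can be brought below $\varepsilon$. Fix a finite list of situations that cycles through those with $d_j(x)=1$. Given this list, as $n\to\infty$, the states converge in probability to the iterates of

$$p_i\mapsto p_i\big(1+\lambda(d_i(x)-V(x,p))\big).$$

These maps do not increase $p_i/p_j$, and they divide it by at least $1+\lambda$ whenever $d_i(x)=0$. By hypothesis, this happens in every cycle for every $i\ne j$. A sufficiently long list therefore gives $z\le\varepsilon$ with probability at least $1/2$ for all large $n$. The list itself has a positive probability independent of $n$. By the Markov property, it may now be assumed that $z(0)\le\varepsilon$.

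Condition on a sequence of situations in $G_M$. Since $d_j(x)-V(x,p)\le z$,

$$E[p_i(k+1)\mid p(k)]\le p_i(k)R_i(x_k)e^{\Lambda z(k)}.$$

Hence

$$\exp\Big\{-\Lambda\sum_{t<k}z(t)\Big\}\sum_{i\ne j}\frac{p_i(k)}{B_i(k)}$$

is a nonnegative supermartingale with initial value at most $\varepsilon$. With probability at least $1/2$, it never exceeds $2\varepsilon$.

On that event, induction gives $p_i(k)\le4\varepsilon B_i(k)$ for all $i\ne j$ and $k\le\tau$. Indeed, the bounds at earlier instants imply $\Lambda\sum_{t<k}z(t)\le4\varepsilon\Lambda M\le\ln2$, and this implies the bound at $k$.

Thus $u(\tau)\le1/(2n)$ with probability at least $\Pr(G_M)/2$. Proposition 2, applied at $\tau$, completes the proof. □

*Theorem 3:* Let $m=1$, let all $d_i(x)\in\{0,1\}$, and let $\eta>0$. For each fixed $\lambda\in(0,1)$ and all $n\ge2$,

$$P_e\asymp\begin{cases}n^{-\kappa},&\lambda<\lambda_c,\\[2pt] 1/\ln n,&\lambda=\lambda_c,\\[2pt] 1,&\lambda>\lambda_c.\end{cases}$$

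*Proof:* Put $A_i=1+\lambda D_i$, with $A_1=1$. Since $\eta_i\le\eta$, equation (11) gives $EA_i^{-\kappa}\le1$ when $\lambda<\lambda_c$, with equality if $\eta_i=\eta$. Likewise, (10) gives $E\ln A_i\ge0$ when $\lambda=\lambda_c$. The upper bounds follow from Lemma 2.

For the lower bounds, the rival must not be displaced by a third action. For any choice of $j$, one has $R_1=A_j$, and in each situation

$$A_iR_i=A_j+\lambda^2\big(d_1(x)-d_i(x)\big)\big(d_i(x)-d_j(x)\big)\le A_j. \tag{12}$$

The inequality holds because the payoffs are 0 or 1. Equality holds exactly when $d_i(x)$ equals $d_1(x)$ or $d_j(x)$.

*Case $\lambda<\lambda_c$.* Choose $j$ with $\eta_j=\eta$, and let $Q$ draw situations from $\pi A_j^{-\kappa}$. By (12), for every $i\ne j$,

$$E_QR_i^\kappa\le EA_i^{-\kappa}\le1.$$

Since $R_i$ is not identically 1, it follows that $E_Q\ln R_i<0$. In particular, Lemma 6 applies.

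By the strong law of large numbers, $\sum_k\sum_{i\ne j}B_i(k)$ is finite $Q$-a.s. There is thus an $M$, independent of $n$, with $Q(G_M)\ge1/2$. At time $\tau$, the likelihood ratio of the true law to $Q$ is $B_1(\tau)^\kappa\ge((1-\lambda)/n)^\kappa$. Hence $\Pr(G_M)\ge cn^{-\kappa}$.

*Choice of the rival for $\lambda\ge\lambda_c$.* Let $\psi_i=E\ln A_i$. Choose $j\ne1$ minimizing $\psi_j$, and break ties by minimizing $\Pr\{d_j(x)\ne d_1(x)\}$. Then $\psi_j=0$ if $\lambda=\lambda_c$, and $\psi_j<0$ if $\lambda>\lambda_c$.

For $i\notin\{1,j\}$, (12) gives $E\ln R_i\le\psi_j-\psi_i\le0$. If $E\ln R_i=0$, then $i$ is another minimizer and equality holds everywhere in (12). The set on which $i$ disagrees with 1 is then a proper subset of the set on which $j$ does, contrary to the choice of $j$. Therefore

$$E\ln R_i<0\qquad(i\notin\{1,j\}). \tag{13}$$

Also $R_1<1$ in some situation, since $d_1>d_j$ would otherwise give $\psi_j>0$. Lemma 6 applies again.

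*Case $\lambda>\lambda_c$.* Now $E\ln R_i<0$ for every $i\ne j$. The strong law gives an $M$ with $\Pr(G_M)\ge1/2$ for all $n$.

*Case $\lambda=\lambda_c$.* The sequence $Y_k=\ln B_1(k)$ is a nondegenerate random walk with mean zero. Its steps are bounded in absolute value by $L=-\ln(1-\lambda)$.

Let $\tau'$ be its exit time from $(-\ln n,1)$, and let $H$ be the event that it exits at the lower end. On $H$, $\tau'=\tau$. Optional stopping gives

$$\Pr(H)\ge\frac1{\ln n+L+1},\qquad \Pr(H\mid x_0,\dots,x_{k-1})\le\frac{1+L-Y_k}{\ln n}\quad\text{on }\{k\le\tau'\}.$$

By (13), there is $t\in(0,1]$ such that $ER_i^t<1$ for all $i\notin\{1,j\}$. Then

$$E\Big[I_H\sum_{k\le\tau'}\sum_{i\ne j}B_i(k)^t\Big]\le\frac1{\ln n}\sum_{i\ne j}E\sum_{k\le\tau'}(1+L-Y_k)B_i(k)^t. \tag{14}$$

Each term of the sum over $i$ on the right is bounded independently of $n$. For $i\ne1$, it is at most $\sum_k(1+L+Lk)(ER_i^t)^k$.

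For $i=1$, use $(1+L-Y)e^{tY}\le Ce^{tY/2}$ for $Y\le1+L$. Strict Jensen gives $ER_1^{t/2}>1$, and summing the expected increments of $e^{tY_k/2}$ gives

$$\big(ER_1^{t/2}-1\big)\,E\sum_{k<\tau'}e^{tY_k/2}\le Ee^{tY_{\tau'}/2}\le e^{1+L}.$$

The term $k=\tau'$ is bounded by the same constant $e^{1+L}$.

Thus the left side of (14) is at most $C\Pr(H)$. By Markov's inequality, given $H$, the double sum on the left is at most $2C$ with probability at least $1/2$. Since $t\le1$, the event $G_M$ then holds with $M=(2C)^{1/t}$. Hence $\Pr(G_M)\ge c/\ln n$.

In all three cases, Lemma 6 gives the required lower bound. □

*Remark 4:* The threshold and the exponent depend on the classification problem only through $\eta$. Under uniform label noise with the target in the class, they are the same for every finite class of classifiers and every pattern distribution. The left side of (10) is the growth rate of Kelly's gambler [9], who stakes a fraction $\lambda$ and loses with probability $\eta$. At Kelly's optimal fraction $\lambda=1-2\eta$, equation (11) gives $\kappa=1$, and the error probability has order exactly $1/n$.

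*Remark 5:* With independent responses, any accuracy can be reached at any fixed $\lambda<1$ by enlarging the module [2, Corollary 2]. In the setting of Theorem 3, this remains true exactly when $\lambda\le\lambda_c$. For example, $\lambda_c\approx0.998$ at $\eta=0.1$, and $\lambda_c\approx0.389$ at $\eta=0.4$. These statements concern large modules. They do not conflict with the gains observed in [2] for module sizes up to four.

## V. Conclusion

The speedup of a single module whose members share a situation was determined up to constant factors, for finite environments with positive expected payoffs and a unique optimal action. Below its ceiling it is linear, square-root or logarithmic in the module size, although the associated ODE is unaffected by the sharing. For right-or-wrong payoffs with $\eta>0$, the order of the error probability was found at every fixed learning parameter, including the critical one. For teams, only lower bounds on the error were proved, for small learning parameters and accessible profiles. Matching bounds for teams, the leading constant in type II, and the exponent at fixed $\lambda$ for general payoffs remain open.
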